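# Differentially Private Learning Whenever Learning Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under which stochastic processes can every measurable function be learned online, and can one algorithm succeed under all of them? Hanneke posed these questions, and Blanchard answered them without privacy. We answer both under joint differential privacy, for every bounded separable metric space of labels.

For totally bounded labels, which include binary classification and bounded regression, privacy is free. For every $\varepsilon>0$, one purely $\varepsilon$-private predictor learns under every process that admits non-private learning. For all other label spaces, privacy has a cost, and we determine it exactly. If the $t$-th record receives $(\varepsilon,\delta_t)$-privacy, for any regular summable sequence $\delta_t$, then learning is possible if and only if the process satisfies Hanneke's continuity condition once the visits to each point are capped at $\log(1/\delta_t)$. Again a single algorithm suffices.

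We then consider learners that publish their model in every round. If the labels are not totally bounded, the characterization is unchanged. If they are, strictly fewer processes are learnable, and no private learner succeeds under all of those that remain.

## 1 Introduction

Data collected from people is seldom independent and identically distributed. Populations drift, users return, and new kinds of queries appear. A learning system that runs indefinitely has to cope with this dependence while protecting each record that it sees.

Hanneke [Han21a] introduced a framework for finding the weakest assumptions under which learning is possible. A stochastic process $\mathbb X=(X_t)_{t\ge1}$ produces instances, and an unknown measurable function $f:\mathcal X\to\mathcal Y$ labels them. In round $t$, a predictor sees $X_t$, guesses its label, and then receives $f(X_t)$. The predictor is *universally consistent* under $\mathbb X$ if its average loss tends to zero almost surely for every $f$. It is *optimistically universal* if it is universally consistent under every process for which some predictor is.

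Hanneke [Han21b] asked which processes are learnable and whether an optimistically universal predictor exists. Blanchard [Bla22] characterized these processes and constructed such a predictor. For bounded losses, the answers do not depend on the label space [BC22].

Non-private predictors can memorize the label of a point after one appearance. Differential privacy (DP) [DMNS06] rules this out, and to our knowledge universal consistency under DP has been established only for i.i.d. data [BGW21, BKK+22, GKW26]. We therefore ask:

> **Q:** *Under which processes is universal online learning possible with differential privacy, and does one private algorithm succeed under all of them?*

In Hanneke's protocol each user receives one prediction. The matching privacy notion is *joint* DP: the predictions given to all other users must hide any one user's record. We also study the stronger *continual release* model, in which the whole prediction rule is published in every round.

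On an infinite stream, a constant $\delta>0$ would allow a constant fraction of the records to be published verbatim. Following Stemmer [Ste24], we give record $t$ its own parameter $\delta_t$ and require $\sum_t\delta_t<\infty$. We call $\boldsymbol\delta=(\delta_t)$ *admissible* if it also satisfies a mild regularity condition (Definition 3). Examples are $\delta_t=0$, $\delta_t=\delta/t^2$, and $\delta_t=\exp(-t^a)$ for $0<a<1$.

### 1.1 Our Contributions

Our characterizations use one family of conditions. Let $N_T(x)$ be the number of visits to $x$ in the first $T$ rounds. For a sequence of caps $\tau_T\in[1,\infty]$ and a measurable set $A$, put

$$
S_T^\tau(A)=\sum_{x\in A}\min\{N_T(x),\tau_T\},
\qquad
\mu_\tau(A)=\limsup_{T\to\infty}\frac{S_T^\tau(A)}{T}.
$$

We write $\mathbb X\in\mathrm{CS}(\tau)$ if $\mathbb E\,\mu_\tau(A_k)\to0$ for all measurable sets $A_k\downarrow\emptyset$.

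The two extreme cases are known. The class $\mathrm{CS}(\infty)$ is defined by Hanneke's continuous submeasure condition, and it contains every stationary process [Han21a]. The larger class $\mathrm{CS}(1)$ consists of the processes that are learnable online without privacy [Bla22, BHJ22].

**Theorem 1.1 (Totally Bounded Labels).** *Let $\mathcal Y$ be totally bounded and let $\varepsilon>0$. There is an $\varepsilon$-jointly DP predictor that is universally consistent under every $\mathbb X\in\mathrm{CS}(1)$. Under any other process, no predictor is universally consistent, even without privacy.*

A process in $\mathrm{CS}(1)$ may introduce new points forever, with a number of repetitions per point that grows arbitrarily slowly. The predictor must therefore learn a point's label from a number of appearances that does not depend on the time, and it must do so with pure privacy.

With a rich label space, such as $\mathbb N$ or a set of strings under the 0–1 loss, this is impossible.

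**Theorem 1.2 (All Other Label Spaces).** *Suppose that $\mathcal Y$ is not totally bounded. Let $\varepsilon>0$, let $\boldsymbol\delta$ be admissible, and put $\tau_t=\max\{1,\log(1/\delta_t)\}$.*

1. *There is a predictor that is $(\varepsilon,\boldsymbol\delta)$-DP under continual release and is universally consistent under every $\mathbb X\in\mathrm{CS}(\tau)$.*
2. *If $\mathbb X\notin\mathrm{CS}(\tau)$, then no $(\varepsilon,\boldsymbol\delta)$-jointly DP predictor is universally consistent under $\mathbb X$.*

Thus both privacy models have the same learnable processes, and both have an optimistically universal predictor. The value of $\varepsilon$ plays no role. For pure privacy the class is $\mathrm{CS}(\infty)$, which also characterizes non-private *inductive* learning [Han21a]. Familiar processes already show the dependence on $\boldsymbol\delta$.

**Corollary 1.3 (Random Walks).** *Let $\mathcal Y=\mathbb N$ with the 0–1 loss. In either privacy model:*

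1. *For $0<a<1$, simple random walk on $\mathbb Z$ is learnable with $\delta_t=\exp(-t^a)$ if and only if $a<1/2$.*
2. *Simple random walk on $\mathbb Z^2$ is learnable without privacy, but not with any admissible $\boldsymbol\delta$.*

**Publishing the model.** It remains to ask whether Theorem 1.1 survives continual release. It does not, even for binary labels.

**Theorem 1.4 (Continual Release Barrier).** *Let $\mathcal X$ be infinite.*

1. *There is a process that visits $O(T/\log^{1/4}T)$ distinct points in its first $T$ rounds, and hence lies in $\mathrm{CS}(1)$, with the following property. For every $\varepsilon>0$ and admissible $\boldsymbol\delta$, no predictor that is $(\varepsilon,\boldsymbol\delta)$-DP under continual release is universally consistent under it.*
2. *If $\mathcal Y$ is totally bounded, then every such predictor fails under some process for which another predictor, $\varepsilon$-DP under continual release, is universally consistent.*

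For infinite $\mathcal X$, the results are summarized below.

| Labels | Joint DP | Continual release |
|---|---|---|
| Totally bounded | Exactly $\mathrm{CS}(1)$; one predictor suffices | A proper subclass of $\mathrm{CS}(1)$; no single predictor suffices |
| Not totally bounded | Exactly $\mathrm{CS}(\tau)$; one predictor suffices | Exactly $\mathrm{CS}(\tau)$; one predictor suffices |

We do not give an exact description of the class in the upper right entry.

### 1.2 Related Works

**Universal learning under general processes.** We use two techniques of Hanneke [Han21a]: approximation by a countable family of simple functions, and lower bounds from random labels on a fine partition. Blanchard, Hanneke and Jaillet [BHJ22, BHJ23] study contextual bandits by treating frequent and rare points separately, and they introduce conditions that limit the number of duplicates. Our classes $\mathrm{CS}(\tau)$ are of this kind. They also find a dichotomy governed by total boundedness, and they use deterministic processes to rule out optimistic universality, as we do. These works do not consider privacy.

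**Private learning on streams.** Private online learning has mainly been studied for classes of finite Littlestone dimension [GL21, KMM+23, San26]. Sanyal and Ramponi [SR22] asked what privacy costs in that setting. Blanchard, Shetty and Rakhlin [BSR26] characterize distributional constraints under which VC classes are learnable online and privately.

The closest tool to our main lemma is the *mirror* of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLN+24], which gives horizon-independent guarantees under joint DP. It is quantitatively much stronger than ours, but it needs $\delta>0$. Its delay grows with $\log(1/\delta)$, so it does not yield Theorem 1.1 for any admissible $\boldsymbol\delta$.

Theorem 1.4 uses a variant of the ternary construction with which Sanyal [San26] forces $\Omega(\log^{2/3}T)$ mistakes on one point. Our upper bounds obtain almost sure guarantees from growing finite candidate sets and summable failure probabilities, as Mehrotra, Velegkas, Yu and Zhou [MVYZ26] do for private language generation and identification.

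## 2 Technical Overview

Both of our algorithms memorize the labels of repeated points and use a fixed simple function elsewhere. A private experts algorithm selects the simple function. The number of appearances needed to memorize a label then determines the cap $\tau$.

### 2.1 Memorizing with Pure Privacy (Theorem 1.1)

Consider the users who query one point. Early users should receive "don't know," and late users should receive the label. The difficulty is the transition. If it is abrupt, two consecutive users can observe that it happened between them. An extra record in that gap roughly doubles the chance of this event, even when the threshold is very noisy. A gradual random transition hides the extra record on typical outputs, but pure privacy must also cover atypical ones.

We split a gradual transition into many small ramps of rapidly increasing length. The pattern of who receives an answer does not depend on the data, so we can generate it in advance, *starting from the last ramp*. After each ramp we test whether its bits look typical. If they do not, we cancel all earlier ramps, so only one atypical ramp contributes privacy loss.

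The tests are randomized and can pass by mistake. However, the earlier ramps are so short that this possibility is negligible compared with cancellation, on every individual output.

### 2.2 The Role of $\log(1/\delta_t)$ (Theorem 1.2)

A labeled point can be published after $O(\log(1/\delta_t))$ appearances. Conversely, group privacy shows that a label chosen from a huge set stays unpredictable for that many appearances, up to a constant factor. Some points may escape this argument because they were frequent early, when $\delta_t$ was larger. A weighted count shows that these points contribute little.

### 2.3 Hiding the Time Scale (Theorem 1.4)

A published model exposes its guess for a point even in rounds when that point is absent. A bounded sequence has nearly equal averages on adjacent intervals of a random scale, and privacy preserves this property when one record is inserted. Appearances at random nested scales therefore barely improve the guess. We overlay enough such points to fill a constant fraction of the rounds.

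## 3 Model and Preliminaries

**Notation.** The instance space $\mathcal X$ is a separable metric space with its Borel sets. The label space $(\mathcal Y,\ell)$ is a separable metric space with at least two points and $\ell\le1$. A record is a pair $z_t=(x_t,y_t)$. Logarithms are natural, and $e^{\pm c}$ denotes the interval $[e^{-c},e^c]$.

Fix a dense sequence in $\mathcal Y$ and let $\mathcal Y_j$ be the set of its first $j$ terms. Let $[y]_j$ be the point of $\mathcal Y_j$ nearest to $y$, with ties broken by index, and put $\rho_j=\sup_y\ell(y,[y]_j)$. If $\mathcal Y$ is totally bounded, then $\rho_j\downarrow0$.

### 3.1 Universal Online Learning

**Definition 1 (Universal Consistency).** A *predictor* is a sequence of jointly measurable maps $\hat y_t=\mathcal A_t(\omega,z_{1:t-1},x_t)$, where the random seed $\omega$ is independent of the data. Its *model* in round $t$ is $h_t=\mathcal A_t(\omega,z_{1:t-1},\cdot)$, and its long-run loss is

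$$
\mathcal L=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\ell(\hat y_t,y_t).
$$

It is *universally consistent* under $\mathbb X$ if, for every measurable $f$, we have $\mathcal L=0$ almost surely on the stream $(X_t,f(X_t))_{t\ge1}$.

An *epoch* is a set of rounds $[n,2n)$ with $n$ a power of two. If the total loss in epoch $[n,2n)$ is at most $(c+o(1))n$, then the long-run loss is at most $2c$.

### 3.2 Differential Privacy on Infinite Streams

**Definition 2 (Privacy).** Consider the requirement

$$
\Pr_z[E]\le e^\varepsilon\Pr_{z'}[E]+\delta_s
$$

for every $s$ and all fixed streams $z,z'\in(\mathcal X\times\mathcal Y)^{\mathbb N}$ that differ only in round $s$.

- A predictor is $(\varepsilon,\boldsymbol\delta)$-*jointly DP* [KPRU14] if this holds for all events $E$ determined by $(\hat y_t)_{t\ne s}$.
- It is $(\varepsilon,\boldsymbol\delta)$-*DP under continual release* [DNPR10, CSS11] if this holds for all $E$ in the $\sigma$-algebra generated by the values $h_t(x)$, for $t\ge1$ and $x\in\mathcal X$.

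We omit $\boldsymbol\delta$ when it is zero. The second notion implies the first. Both apply to arbitrary streams, including those that no function labels consistently.

**Definition 3 (Admissible Parameters).** Put $\tau_t=\max\{1,\log(1/\delta_t)\}$. The sequence $\boldsymbol\delta$ is *admissible* in either of two cases:

- It is identically zero, so that $\tau\equiv\infty$.
- It is positive, non-increasing and summable, and there are $C_0\ge1$ and $a\in[0,1)$ with

$$
\tau_t\le C_0(t/s)^a\,\tau_s\qquad\text{for all }s\le t. \tag{1}
$$

Monotonicity and summability give $\delta_t\le1/t$, and hence $\tau_t\ge\log t$, for all large $t$.

## 4 Proofs of Theorems 1.1 and 1.2

We first construct the mirror, then prove the two upper bounds, and finally prove the two lower bounds together. Appendix A states the standard tools, and Appendix B contains the remaining proofs.

### 4.1 A Mirror with Pure Privacy

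**Lemma 4.1 (Pure Mirror).** *Let $V$ be a nonempty finite set and let $\varepsilon,\beta\in(0,1]$. There are an integer $M$ and a mechanism that reads a list $v_1,v_2,\ldots\in V$ and, before reading $v_t$, gives a reply in $V\cup\{\bot\}$, with the following properties.*

1. *Inserting one entry into the list changes the probability of any event about the replies to the other entries by a factor in $e^{\pm\varepsilon}$.*
2. *Suppose that all entries equal $v^\star$. Then each reply lies outside $\{v^\star,\bot\}$ with probability at most $\beta$. For $t>M$, reply $t$ equals $\bot$ with probability at most $\beta$.*

*Proof.* We may assume that the lists are infinite, since padding a list does not affect earlier replies.

**Parameters.** Put $\alpha=\varepsilon/10$. Choose an integer $m\ge1$ with $|V|e^{-\alpha m}\le\beta/3$, and put $\zeta=e^{-\alpha m}/|V|$. Choose $R>0$ and then an integer $K$ so that

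$$
e^{-R}\le\min\{\alpha\zeta,\ \beta/(3m)\},
\qquad
\eta:=2R/K\le\alpha.
$$

Put $\lambda=\alpha/K$ and $n_0=m$. For $r=1,\ldots,K$ in order, choose an integer $W_r$ large enough that

$$
\zeta^{-1}\exp\!\big(2R+1+Rn_{r-1}-\lambda W_r/K\big)\le\alpha, \tag{2}
$$

$$
\frac{2K(1+2\sqrt{W_r})}{W_r}+e^{-\lambda W_r/(2K)}\le\frac{\beta}{3K}, \tag{3}
$$

and set $n_r=n_{r-1}+W_r$. The $r$-th window is the integer interval $I_r=(n_{r-1},n_r]$. Let $M=n_K$.

Define $\theta_1=-R$. Let $\theta_{t+1}-\theta_t=\eta/W_r$ for $t\in I_r$, and let $\theta_{t+1}=\theta_t$ for all other $t$. Thus $\theta_t=-R$ for $t\le m+1$, and $\theta_t=R$ for $t>M$.

Write $\psi(\theta)=\log(1+e^\theta)$, and let $B_\theta(b)=e^{\theta b-\psi(\theta)}$ be the Bernoulli law with mean $\psi'(\theta)$. For $t\in I_r$ and a bit sequence $w$, define

$$
q_t=\frac{\psi(\theta_{t+1})-\psi(\theta_t)}{\theta_{t+1}-\theta_t},
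\qquad
D_r(w)=\max_{\text{intervals }J\subseteq I_r}\Big|\sum_{t\in J}(w_t-q_t)\Big|.
$$

We have $\psi'(\theta_t)\le q_t\le\psi'(\theta_{t+1})$ and $D_r\le W_r$. Finally, put $\pi_1=0$ and

$$
\pi_r(w)=\frac1{1+\exp\big(\lambda(D_r(w)-W_r/K)\big)}\qquad(r\ge2).
$$

**The mechanism.** Steps 1 and 2 do not use the data.

1. Draw $w_t\sim B_R$ independently for $t>M$.
2. For $r=K,K-1,\ldots$, draw $w_t\sim B_{\theta_t}$ independently for $t\in I_r$, and continue to the next value of $r$ with probability $\pi_r(w)$. On stopping, set $F=r$ and draw the remaining bits, those with $t\le n_{r-1}$, independently from $B_{\theta_{n_{r-1}+1}}$.
3. If $F>1$, draw $\xi$ uniformly from $V$. If $F=1$, let $k$ be the number of leading zeros of $w$, capped at $m$. Draw $\xi$ with probability proportional to $\exp(\alpha\,|\{t\le k:v_t=\xi\}|)$.
4. Reply to entry $t$ with $\xi$ if $w_t=1$, and with $\bot$ otherwise.

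If $w_t=1$ then $k<t$, so the mechanism can run online.

Let $Q_F$ be the product law with parameters $\theta_t^F=\theta_{\max\{t,\,n_{F-1}+1\}}$, and put $G_F=(1-\pi_F)\prod_{r>F}\pi_r$. Let $\kappa_F(\xi\mid w,v)$ be the law in Step 3, and note that $\kappa_F\ge\zeta$. For a prefix $w$ of length at least $M$, the probability of $(F,w,\xi)$ on the list $v$ is

$$
P_F=Q_F(w)\,G_F(w)\,\kappa_F(\xi\mid w,v).
$$

**Privacy analysis.** Let $v'$ be obtained from $v$ by an insertion at position $s$. Fix $\xi$ and $w\in\{0,1\}^N$, where $N\ge\max\{M,s\}$. Let $w^b$ be $w$ with the bit $b$ inserted at position $s$, and put

$$
P'_F=\sum_{b\in\{0,1\}}Q_F(w^b)\,G_F(w^b)\,\kappa_F(\xi\mid w^b,v').
$$

The other entries' replies are determined by their bits and by $\xi$. It is therefore enough to show that $\sum_FP'_F/\sum_FP_F\in e^{\pm\varepsilon}$, since inequalities between measures extend from cylinder sets to all events. We compare the three factors in turn.

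*The bits.* Direct computation gives $Q_F(w^b)=B_{\theta_s^F}(b)\,Q_F(w)\,e^{\Lambda_F}$, where

$$
\Lambda_F=\sum_{r\ge F}\frac{\eta}{W_r}\sum_{t\in I_r,\ t\ge s}(w_t-q_t),
\qquad
|\Lambda_F|\le\eta\sum_{r\ge F}\frac{D_r(w)}{W_r}\le2R. \tag{4}
$$

*The tests.* Corresponding prefix sums of $w^b$ and $w$ differ by at most one, so $|D_r(w^b)-D_r(w)|\le2$. For $r\ge2$, both $\log\pi_r$ and $\log(1-\pi_r)$ are $\lambda$-Lipschitz in $D_r$. Hence $G_F(w^b)/G_F(w)\in e^{\pm2\alpha}$.

*The answer.* For $F>1$, the law $\kappa_F$ does not change. For $F=1$ there are three cases.

- If $s>m$, Step 3 uses the same labels as before.
- If $s\le m$ and $b=0$, it gains at most one label and loses at most one. The ratio of the probabilities of $\xi$ is then in $e^{\pm2\alpha}$.
- If $s\le m$ and $b=1$, the ratio is at most $1/\zeta$. This value of $b$ has weight $B_{-R}(1)\le\alpha\zeta$.

For every $F$ we conclude that

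$$
\sum_bB_{\theta_s^F}(b)\,
\frac{\kappa_F(\xi\mid w^b,v')}{\kappa_F(\xi\mid w,v)}
\in\big[(1-\alpha)e^{-2\alpha},\ e^{2\alpha}+\alpha\big]\subseteq e^{\pm4\alpha}.
$$

Combining the three comparisons gives

$$
\big|\log(P'_F/P_F)-\Lambda_F\big|\le6\alpha. \tag{5}
$$

Let $r^\star$ be the largest $r$ with $D_r(w)>2W_r/K$, or let $r^\star=1$ if there is none. For $F\ge r^\star$, inequality (4) gives $|\Lambda_F|\le\eta(1+K\cdot2/K)\le3\alpha$. Thus

$$
P'_F/P_F\in e^{\pm9\alpha}\qquad\text{for }F\ge r^\star. \tag{6}
$$

Terms with $F<r^\star$ exist only if $r^\star\ge2$. In that case, telescoping gives

$$
\sum_{F<r^\star}G_F(w)=\prod_{r\ge r^\star}\pi_r(w)
=G_{r^\star}(w)\frac{\pi_{r^\star}(w)}{1-\pi_{r^\star}(w)}
\le G_{r^\star}(w)\,e^{-\lambda W_{r^\star}/K}.
$$

For these $F$, the laws $Q_F$ and $Q_{r^\star}$ differ only in their first $n_{r^\star-1}$ coordinates, by a factor of at most $e^R$ in each. Also $\kappa_F\le\kappa_{r^\star}/\zeta$, and $P'_F\le e^{2R+1}P_F$ by (4) and (5). Condition (2) now yields

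$$
\sum_{F<r^\star}\max\{P_F,P'_F\}\le\alpha P_{r^\star}. \tag{7}
$$

By (6) and (7),

$$
\sum_FP'_F\le(e^{9\alpha}+\alpha)\sum_FP_F,
\qquad
\sum_FP_F\le(1+\alpha)e^{9\alpha}\sum_FP'_F.
$$

Both factors are at most $e^{10\alpha}=e^\varepsilon$.

**Utility analysis.** Given that Step 2 reaches window $r$, the bits in that window are independent with means $\psi'(\theta_t)$. We have $\sum_{t\in I_r}|q_t-\psi'(\theta_t)|\le1$, so Doob's $L^2$ inequality gives $\mathbb E D_r\le1+2\sqrt{W_r}$.

If $D_r\le W_r/(2K)$ and $r\ge2$, then $1-\pi_r\le e^{-\lambda W_r/(2K)}$. By Markov's inequality and (3), the mechanism stops at each $r\ge2$ with probability at most $\beta/(3K)$. Hence $\Pr[F\ne1]\le\beta/3$.

Given $F=1$, the first $m$ bits contain a one with probability at most $me^{-R}\le\beta/3$. If they do not, then $\Pr[\xi\ne v^\star]\le|V|e^{-\alpha m}\le\beta/3$. This bounds the probability of a wrong reply by $\beta$. For $t>M$, we have $\Pr[w_t=0]\le e^{-R}\le\beta$. ∎

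Stopping according to accumulated privacy loss is reminiscent of privacy filters [RRUV16]. Here the tests use the realized bits and run in reverse order, which makes (7) possible.

### 4.2 Proof of Theorem 1.1 (Upper Bound)

We need two lemmas, proved in Appendix B. The first adapts Hanneke's approximation argument to capped counts.

**Lemma 4.2 (Dense Family).** *There are measurable functions $g_1,g_2,\ldots:\mathcal X\to\mathcal Y$ with the following property. For every $\tau$, every $\mathbb X\in\mathrm{CS}(\tau)$, every measurable $f$ and every $\eta>0$,*

$$
\inf_i\ \mathbb E\,\mu_\tau\big(\{x:\ell(g_i(x),f(x))>\eta\}\big)=0.
$$

An *advisor* is a countable family of predictors with a common seed. It is private if the vector of all its predictions, or of all its models, satisfies Definition 2.

**Lemma 4.3 (Private Aggregation).** *Let an advisor be $(\varepsilon_1,\boldsymbol\delta)$-private in either sense, and let $\varepsilon_2\in(0,1]$. There is a predictor that is $(\varepsilon_1+\varepsilon_2,\boldsymbol\delta)$-private in the same sense and whose long-run loss, on every stream, is almost surely at most that of each member of the advisor.*

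**Monitors.** Fix an epoch $[n,2n)$. A *monitor* for a pair $(x,y)$ runs AboveThreshold (Proposition A.1) with privacy parameter $\varepsilon_0$ and threshold $H$. Its query at the start of round $t$ is the number of earlier records in the epoch that equal $(x,y)$. We say that it *fires* when AboveThreshold halts. Changing one record affects at most two monitors.

A monitor is *accurate* if all $n+1$ of its noise variables are smaller than $H/2$ in absolute value. We have

$$
\Pr[\text{a given monitor is not accurate}]\le2n\,e^{-\varepsilon_0H/8}. \tag{8}
$$

An accurate monitor never fires at count zero, and it has fired once the count is at least $2H$.

We may assume that $\varepsilon\le1$.

> **Algorithm 1: Private Prediction with Totally Bounded Labels**
>
> In each epoch $[n,2n)$, maintain fresh independent copies of the following for each point $x$.
>
> - A monitor for each pair $(x,v)$ with $v\in\mathcal Y_n$. It runs on the rounded records $(x_t,[y_t]_n)$, with $\varepsilon_0=\varepsilon/8$ and $H=(8/\varepsilon_0)\log(4n^4)$.
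> - For each $j\ge1$, a mirror with label set $\mathcal Y_j$, error $1/j$ and privacy parameter $\varepsilon2^{-j}/8$. Its list consists of $[y_t]_j$ for the rounds of the epoch with $x_t=x$. Let $M_j$ be the integer from Lemma 4.1.
>
> Member $(i,j)$ of the advisor predicts the first available option in this list:
>
> 1. the label of a monitor for $x_t$ that has fired, with ties broken by index;
> 2. the reply of mirror $j$ for $x_t$, if it is not $\bot$;
> 3. the value $g_i(x_t)$.
>
> Aggregate the members using Lemma 4.3 with $\varepsilon_2=\varepsilon/2$.

The randomness for a point is drawn at its first appearance in the epoch, and its earlier monitor tests are then simulated with count zero. The algorithm is therefore measurable even if $\mathcal X$ is uncountable.

**Privacy analysis.** Fix two streams that differ in round $s$. The firing times of the monitors for all points in either stream are together $2\varepsilon_0$-DP, and $2\varepsilon_0=\varepsilon/4$.

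For each $j$, replacing the record amounts to one deletion from a mirror's list and one insertion into a mirror's list. By Lemma 4.1, the replies in rounds other than $s$ have total privacy loss at most $\sum_j2\varepsilon2^{-j}/8=\varepsilon/4$. Thus the advisor is $\varepsilon/2$-jointly DP, and the predictor is $\varepsilon$-jointly DP.

**Utility analysis.** Fix $\mathbb X\in\mathrm{CS}(1)$, a target $f$ and a pair $(i,j)$. Put $A=\{x:\ell(g_i(x),f(x))>1/j\}$, and condition on $\mathbb X$.

At most $n^2$ monitors are consulted in epoch $[n,2n)$. By (8), they are all accurate except with probability $1/(2n)$. By the Borel–Cantelli lemma, almost surely they are all accurate in every sufficiently late epoch.

Call a round *early* if its point has appeared fewer than $2H$ times before in the epoch. Call an early round *faulty* if mirror $j$ does either of the following:

- It returns a label other than $[f(x_t)]_j$.
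- It returns $\bot$ although the point has already appeared at least $M_j$ times in the epoch.

Each early round is faulty with probability at most $2/j$. The numbers of faulty rounds for different points are independent, and each point has at most $2H+1$ early rounds. Hoeffding's inequality gives

$$
\Pr[\text{more than }3n/j\text{ faulty rounds}]\le\exp\Big(-\frac{2n}{j^2(2H+1)}\Big).
$$

Since $H=O(\log n)$, this is summable over epochs.

Now consider a late epoch in which the monitors are accurate and at most $3n/j$ rounds are faulty. A round answered by a monitor has loss at most $\rho_n$, and every other round is early. An early round that is not faulty and is not answered by a monitor has loss at most $\rho_j+1/j$, unless it is among the first $M_j$ appearances of a point in $A$. The loss of member $(i,j)$ in the epoch is therefore at most

$$
n(\rho_n+\rho_j+4/j)+M_jS_{2n}^1(A).
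$$

By Lemma 4.3, the predictor satisfies

$$
\mathbb E\,\mathcal L\le2\rho_j+8/j+4M_j\,\mathbb E\,\mu_1(A).
$$

Take the infimum over $i$ using Lemma 4.2, and then let $j\to\infty$. This gives $\mathbb E\,\mathcal L=0$. ∎

### 4.3 Proof of Theorem 1.2 (Upper Bound)

Again assume that $\varepsilon\le1$. If $\boldsymbol\delta=0$, apply Lemma 4.3 to the fixed functions $g_i$. For $A=\{x:\ell(g_i(x),f(x))>\eta\}$, we get $\mathcal L\le\eta+\mu_\infty(A)$, and Lemma 4.2 finishes the proof.

For positive $\boldsymbol\delta$, we use a streaming version of the stability-based histogram [BNS16].

> **Algorithm 2: Private Learning with a Public Table**
>
> Start each epoch $[n,2n)$ with an empty table. Run a monitor for every pair $(x,y)$, with $\varepsilon_0=\varepsilon/4$ and $H=(8/\varepsilon_0)\log(32n^3/\delta_{2n})$, but skip all tests at count zero. When a monitor fires, add its pair to the table.
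>
> The model of member $i$ maps $x$ to its label in the table if there is exactly one, and to $g_i(x)$ otherwise.
>
> Aggregate the members using Lemma 4.3 with $\varepsilon_2=\varepsilon/2$.

**Privacy analysis.** A change in round $s\in[n,2n)$ affects two monitors, and these are independent of all others. Without skipped tests, their firing times would together be $\varepsilon/2$-DP. By (8), skipping changes this pair of firing times with probability at most $\delta_{2n}/8$ on either stream.

The sequence of tables therefore satisfies the privacy inequality with factor $e^{\varepsilon/2}$ and additive term $(1+e^{\varepsilon/2})\delta_{2n}/8\le\delta_s$. Lemma 4.3 gives $(\varepsilon,\boldsymbol\delta)$-DP under continual release.

**Utility analysis.** At most $n$ pairs occur in an epoch. By (8) and the Borel–Cantelli lemma, their monitors are almost surely accurate in all late epochs. Only pairs that occurred can enter the table, so its labels agree with $f$. In a late epoch, each point is missing from the table on at most $2H+1$ of its appearances.

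Since $\tau_{2n}\ge\log n$ eventually, there is a constant $C\ge1$ with $2H+1\le C\tau_{2n}$ for large $n$. With $A$ as above, member $i$ loses at most $\eta n+CS_{2n}^\tau(A)$ in each late epoch. Hence

$$
\mathbb E\,\mathcal L\le2\eta+4C\,\mathbb E\,\mu_\tau(A).
$$

Apply Lemma 4.2 and let $\eta\to0$. ∎

### 4.4 Proofs of Theorems 1.1 and 1.2 (Lower Bounds)

Suppose that $\mathbb X\notin\mathrm{CS}(\tau)$, where $\tau\equiv1$ for Theorem 1.1. We construct a random target, independent of the process and the seed, for which $\mathbb E\,\mathcal L>0$. Fubini's theorem then gives a fixed target on which the predictor is not consistent.

**Step 1: A partition that isolates the visited points.** There are sets $A_k\downarrow\emptyset$ with $\lim_k\mathbb E\,\mu_\tau(A_k)>0$. By monotonicity and dominated convergence, for some $\gamma>0$ the event

$$
\Omega_0=\{\mu_\tau(A_k)>\gamma\text{ for all }k\}
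$$

has positive probability.

Put $k_1=1$. Given $k_j$, choose in order a horizon $n_j$, an index $k_{j+1}>k_j$, and a finite measurable partition $\Pi_j$ of $\mathcal X$. Choose them so that each of the following events has probability at most $2^{-j}$:

- $\Omega_0$ holds, but no $T\in[j,n_j]$ satisfies $S_T^\tau(A_{k_j})>\gamma T$.
- One of $X_1,\ldots,X_{n_j}$ lies in $A_{k_{j+1}}$.
- Two distinct points among $X_1,\ldots,X_{n_j}$ share a cell of $\Pi_j$.

The last choice is possible because a countable base of $\mathcal X$ separates points.

The sets $B_j=A_{k_j}\setminus A_{k_{j+1}}$ are disjoint. By the Borel–Cantelli lemma, almost every realization $(x_t)$ in $\Omega_0$ has the following property. For all large $j$ there is $T\in[j,n_j]$ such that

$$
S_T^\tau(B_j)>\gamma T,
\quad\text{and }\Pi_j\text{ separates the distinct points among }x_1,\ldots,x_T. \tag{9}
$$

The target assigns an independent random label to each set $B_j\cap C$ with $C\in\Pi_j$, and a fixed label elsewhere. It is measurable.

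Fix a realization satisfying (9). We will show that, at the times $T$ in (9), the expected average loss is at least a positive constant independent of $j$. The reverse Fatou lemma then gives $\mathbb E\,\mathcal L>0$.

**Step 2: The bound in Theorem 1.1.** Choose each label uniformly from two labels at distance $\Delta>0$. More than $\gamma T$ distinct points of $B_j$ appear by time $T$. At the first appearance of each, its label is independent of the prediction. The expected loss in that round is at least $\Delta/2$. This completes the proof of Theorem 1.1.

**Step 3: Privacy keeps rare labels hidden.** For Theorem 1.2, take an infinite sequence of labels with pairwise distances at least some $\Delta>0$. Choose the label of each cell in $B_j$ uniformly from the first $L_j=\lceil4e^{\varepsilon n_j}\rceil$ of them.

Put $c=1/(\varepsilon+2)$. A point $x$ is *exposed* in round $s$ if $x_s=x$ and $N_s(x)\ge c\tau_s$. Round $t$ is *hidden* if $x_t$ was not exposed in any earlier round.

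Let $t\le T$ be hidden, with $x_t\in B_j$. Let $\xi$ be the label of $x_t$, and let $s_1<\cdots<s_m$ be its earlier appearances. For each $i$ we have $i<c\tau_{s_i}$, so $\delta_{s_i}\le e^{-(\varepsilon+2)i}$.

Replace the labels in these $m$ rounds by a fixed label. By (9), the prediction in round $t$ is now independent of $\xi$. It is therefore at distance less than $\Delta/2$ from $\xi$ with probability at most $1/L_j$. Apply group privacy (Proposition A.2) for each fixed target, and average over the target. On the original stream, this gives

$$
\Pr[\ell(\hat y_t,\xi)<\Delta/2]
\le\frac{e^{\varepsilon m}}{L_j}+\sum_{i=1}^me^{\varepsilon(i-1)}\delta_{s_i}
\le\frac14+\sum_{i\ge1}e^{-2i}<\frac12.
$$

Each such round thus has expected loss at least $\Delta/4$.

**Step 4: Linearly many rounds are hidden.** If $\boldsymbol\delta=0$, every round is hidden, and (9) finishes the proof. Otherwise, let $T_0=\lceil\sigma T\rceil$ for a constant $\sigma\in(0,1)$ to be chosen, and assume that $T\ge1/\sigma$.

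A point $x$ exposed by round $T_0$ satisfies $\sum_{s\le T_0:\,x_s=x}1/\tau_s\ge c$, since $\tau$ is non-decreasing. There are therefore at most $c^{-1}\sum_{s\le T_0}1/\tau_s$ such points. By (1), their contribution to $S_T^\tau(B_j)$ is at most

$$
\frac1c\sum_{s\le T_0}\frac{\tau_T}{\tau_s}
\le\frac{C_0}c\sum_{s\le T_0}\Big(\frac Ts\Big)^a
\le\frac{C_0(2\sigma)^{1-a}}{c(1-a)}\,T.
$$

Choose $\sigma$ so that this is at most $\gamma T/2$.

For any other point $x$, the number of its hidden rounds up to time $T$ is at least

$$
\min\{N_T(x),c\tau_{T_0}\}\ge\frac{c\sigma^a}{C_0}\min\{N_T(x),\tau_T\}.
$$

Summing over these points of $B_j$ and using (9) gives at least $c\sigma^a\gamma T/(2C_0)$ hidden rounds. Together with Step 3, this completes the proof of Theorem 1.2. ∎

**Remark 4.4 (Label Privacy).** Step 3 changes only labels. The characterization in Theorem 1.2 therefore remains the same if the instances are public.

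## 5 Conclusion

For every bounded separable metric space of labels and all admissible privacy parameters, we characterized the processes that admit universal online learning under joint DP. In each case one predictor succeeds under all of them. Under continual release on an infinite instance space, an optimistically universal predictor exists exactly when the label space is not totally bounded.

Several questions remain. We do not know an exact characterization for binary labels under continual release. Our consistency results assume noiseless labels, and our privacy definition concerns fixed streams, so noisy labels and adaptively chosen streams are natural next steps. Finally, the delay $M$ in Lemma 4.1 is very large, and its optimal value is open.

## A Additional Preliminaries

We use post-processing and basic composition [DR14]. Integrating over level sets shows that the privacy inequality also holds for expectations of $[0,1]$-valued functions of the output.

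**Proposition A.1 (AboveThreshold; [DR14, Theorem 3.23]).** *Let $c_1,c_2,\ldots$ be queries of sensitivity one. Draw $Z_0\sim\mathrm{Lap}(2/\varepsilon_0)$ and $Z_1,Z_2,\ldots\sim\mathrm{Lap}(4/\varepsilon_0)$ independently. Releasing the first $t$, if any, with $c_t+Z_t\ge H+Z_0$ is $\varepsilon_0$-DP.*

**Proposition A.2 (Group Privacy).** *Let a predictor be $(\varepsilon,\boldsymbol\delta)$-jointly DP. If $z$ and $z'$ differ only in rounds $s_1<\cdots<s_m<t$, then every event $E$ about $\hat y_t$ satisfies*

$$
\Pr_z[E]\le e^{\varepsilon m}\Pr_{z'}[E]+\sum_{i=1}^me^{\varepsilon(i-1)}\delta_{s_i}.
$$

This follows by changing the records one at a time, in the order $s_1,\ldots,s_m$.

**Proposition A.3 (Exponential Weights; [CL06, Theorem 2.2]).** *For a known horizon $L$ and loss vectors $b_t\in[0,1]^k$, exponential weights computes distributions $p_t$ from $b_1,\ldots,b_{t-1}$ such that, for every $i$,*

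$$
\sum_{t\le L}\big(\langle p_t,b_t\rangle-b_{t,i}\big)\le\sqrt{L\log k}.
$$

## B Deferred Proofs

### B.1 Proof of Lemma 4.2 (Dense Family)

Let $\mathcal C$ be the countable algebra generated by a countable base of $\mathcal X$. Let $(g_i)$ list the functions that take finitely many values, all in $\bigcup_j\mathcal Y_j$, and whose level sets lie in $\mathcal C$.

The set function $\nu=\mathbb E\,\mu_\tau$ is monotone, finitely subadditive and continuous at $\emptyset$. The Borel sets $B$ with $\inf_{C\in\mathcal C}\nu(B\triangle C)=0$ form an algebra containing $\mathcal C$. By continuity, this algebra is closed under increasing unions. It therefore contains every Borel set.

Fix $\gamma>0$, and write the dense sequence of labels as $v_1,v_2,\ldots$. Let $B_j$ be the set of $x$ for which $j$ is the first index with $\ell(f(x),v_j)\le\eta$. These sets partition $\mathcal X$. Choose $J$ with $\nu(\bigcup_{j>J}B_j)\le\gamma$. For each $j\le J$, choose $C_j\in\mathcal C$ with $\nu(B_j\triangle C_j)\le\gamma/J$.

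Define $g(x)=v_j$ for the first $j\le J$ with $x\in C_j$, and $g(x)=v_1$ if there is none. Then $g$ is on the list. We have $\ell(g,f)\le\eta$ outside $\bigcup_{j>J}B_j\cup\bigcup_{j\le J}(B_j\triangle C_j)$, and $\nu$ of this set is at most $2\gamma$. ∎

### B.2 Proof of Lemma 4.3 (Private Aggregation)

Number the members, and let $\ell_{t,i}$ be the loss of member $i$ in round $t$. Divide time into stages, where stage $k$ has length $k^4$, and put $\kappa=\varepsilon_2/(4k)$ in that stage. After each round of stage $k$, draw independent bits

$$
b_{t,i}\sim\mathrm{Bernoulli}(1/2+\kappa\ell_{t,i}),\qquad i\le k.
$$

Run exponential weights on these bits, restarting in each stage. In round $t$, draw $I_t\sim p_t$ and use the model of member $I_t$.

**Privacy analysis.** Let the streams differ in round $s$, which lies in stage $k$. Let $U$ be the advisor's protected output: its predictions outside round $s$ for joint DP, or all its models for continual release. Given $U$ and $b_s$, the predictor's protected output has the same law on both streams.

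Let $q(b)$ be the largest probability of the pattern $b_s=b$ over all loss vectors. Whatever the losses are, this pattern has probability between $e^{-\varepsilon_2}q(b)$ and $q(b)$, because $(1-2\kappa)^{-k}\le e^{\varepsilon_2}$.

For an output event $E$, put $\phi(U)=\sum_bq(b)\Pr[E\mid U,b_s=b]$. Then

$$
\Pr_z[E]\le\mathbb E_z\min\{1,\phi(U)\}
\le e^{\varepsilon_1}\mathbb E_{z'}\phi(U)+\delta_s
\le e^{\varepsilon_1+\varepsilon_2}\Pr_{z'}[E]+\delta_s.
$$

**Utility analysis.** Fix the stream and the advisor's seed, so that all $\ell_{t,i}$ are fixed. Within stage $k$, the quantities

$$
\langle p_t,b_t\rangle-b_{t,i}-\kappa\big(\langle p_t,\ell_t\rangle-\ell_{t,i}\big)
\qquad\text{and}\qquad
\ell_{t,I_t}-\langle p_t,\ell_t\rangle
$$

are martingale differences bounded by $2$. By the Azuma–Hoeffding inequality, with probability $1-O(k^{-2})$ their sums over the stage are $O(k^2\sqrt{\log k})$ in absolute value for all $i\le k$. Proposition A.3 then gives

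$$
\sum_{t\text{ in stage }k}(\ell_{t,I_t}-\ell_{t,i})\le O\big(k^3\sqrt{\log k}/\varepsilon_2\big)=o(k^4).
$$

By the Borel–Cantelli lemma, this holds almost surely in all late stages. The unfinished stage at time $T$ has length $o(T)$, so the regret to each member is at most $o(T)$. ∎

### B.3 Proof of Corollary 1.3 (Random Walks)

The walk on $\mathbb Z$ almost surely visits $O(\sqrt{T\log\log T})$ points by time $T$. If $\tau_T=T^a$ with $a<1/2$, then $S_T^\tau(\mathcal X)=o(T)$, so the walk is in $\mathrm{CS}(\tau)$.

The walk on $\mathbb Z^2$ almost surely visits $o(T)$ points [DE51]. Without privacy, it is therefore learned by memorizing labels.

For the negative claims, start the walk at $X_0=0$ and put $G_T=\sum_{s=0}^T\Pr[X_s=0]$. This is $O(\sqrt T)$ on $\mathbb Z$ and $O(\log T)$ on $\mathbb Z^2$. In each negative case, there is thus a constant $c\in(0,1]$ with $\tau_T\ge cG_T$ for large $T$.

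Counting pairs of times gives $\mathbb E\sum_xN_T(x)^2\le2TG_T$. Since $\min\{N,G\}\ge N-N^2/(4G)$, we obtain

$$
\mathbb E\,S_T^\tau(\mathcal X)\ge c\,\mathbb E\sum_x\min\{N_T(x),G_T\}\ge cT/2.
$$

A finite set $B$ receives at most $|B|G_T=o(T)$ visits in expectation. By the reverse Fatou lemma, $\mathbb E\,\mu_\tau(\mathcal X\setminus B)\ge c/2$. Taking finite sets that increase to $\mathcal X$ shows that the walk is not in $\mathrm{CS}(\tau)$. Theorem 1.2 now gives the claims. ∎

### B.4 Proof of Theorem 1.4 (Continual Release Barrier)

Let $J$ be an interval of rounds whose length is a power of three and at least $3^d$. A *random block* $I$ of $J$ is chosen as follows. Draw $l$ uniformly from $\{0,\ldots,d-1\}$, split $J$ into $3^l$ equal intervals, and pick one uniformly. Denote the thirds of $I$, from left to right, by $I^0,I^1,I^2$.

For $e:J\to[0,1]$, let $\bar e(I)$ be the average of $e$ on $I$, and put $\mathrm{osc}_I(e)=\max_b|\bar e(I^b)-\bar e(I)|$. The following martingale argument is standard in the study of prediction at a random scale [Dru13].

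**Lemma B.1.** *For every fixed $e$, we have $\mathbb E\,\bar e(I)=\bar e(J)$ and $\mathbb E\,\mathrm{osc}_I(e)\le d^{-1/2}$.*

*Proof.* The averages of $e$ along a uniformly random descent through thirds form a $[0,1]$-valued martingale. This gives the first claim. The expected squared increments sum to at most $1/4$, so

$$
\mathbb E\sum_{b=0}^2\big(\bar e(I^b)-\bar e(I)\big)^2\le\frac3{4d}.
$$

The second claim follows from Jensen's inequality. ∎

**Step 1: The process.** For each $m\ge3$, put $d=m^3$ and $n=3^{m^4}$. Assign $\lfloor n/(20m)\rfloor$ fresh points to the window $J_0=(n,2n]$. Each point independently reserves $m$ rounds. For $i=1,\ldots,m$, it does the following:

1. Choose a random block $I_i$ of $J_{i-1}$.
2. Reserve a uniformly random round $s_i\in I_i^1$.
3. Set $J_i=I_i^2$.

This is possible because $|J_i|\ge3^{d(m-i)}$, and it gives $s_1<\cdots<s_m$.

If exactly one point reserves round $t$, let $X_t$ be that point. In all other rounds, let $X_t$ be a fixed default point. Since $m=\Theta(\log^{1/4}n)$, every realization has $O(T/\log^{1/4}T)$ distinct points by time $T$.

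Fix two labels at distance $\Delta>0$. Give each fresh point one of them, independently and uniformly, and give all other points the first label.

**Step 2: Reservations seldom collide.** Write $s_i-n-1$ with $m^4$ ternary digits. The construction prescribes $i$ of these digits, at positions whose successive gaps are independent and uniform on $\{1,\ldots,d\}$. Given the positions, all other digits are independent and uniform.

Consider one reservation from each of two different points, and let $Z$ be the number of prescribed positions that they share. Given the positions, they coincide with probability at most $3^Z/n$. Each successive position of one reservation hits a position of the other with conditional probability at most $m/d$. Therefore

$$
\mathbb E\,3^Z\le(1+2m/d)^m\le e^{2/m}\le2.
$$

The window has at most $n/20$ reservations. Each one thus collides with probability at most $1/10$.

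**Step 3: The learner's guess improves slowly.** Fix a predictor that is $(\varepsilon,\boldsymbol\delta)$-DP under continual release. Fix a point $x$ of window $m$, and condition on the reservations and labels of all other points.

Let $z^{(i)}$ be the stream obtained if $x$ makes only its first $i$ reservations. The streams $z^{(i)}$ and $z^{(i-1)}$ can differ only in round $s_i$. Run the predictor on all these streams with the same seed.

Its *guess* for $x$ in round $t$ is whichever of the two labels is closer to $h_t(x)$, with ties broken toward the first. Let $e_t^{(i)}$ indicate that this guess is wrong on $z^{(i)}$, and put

$$
\varphi_i=\mathbb E\,\bar e^{(i)}(J_i).
$$

The stream $z^{(0)}$ does not depend on the label of $x$, so $\varphi_0=1/2$.

Given the first $i-1$ steps of the construction, $e^{(i-1)}$ is independent of $(I_i,s_i)$. Lemma B.1 gives

$$
\mathbb E\,\mathrm{osc}_{I_i}(e^{(i-1)})\le d^{-1/2},
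\qquad
\mathbb E\,\bar e^{(i-1)}(I_i^b)\ge\varphi_{i-1}-d^{-1/2}
\quad(b=0,1). \tag{10}
$$

Once the blocks, reservations and label of $x$ are fixed, the oscillation is a $[0,1]$-valued function of the published models. Applying privacy and then averaging gives

$$
\mathbb E\,\mathrm{osc}_{I_i}(e^{(i)})\le e^\varepsilon d^{-1/2}+\delta_n.
$$

The sequences $e^{(i)}$ and $e^{(i-1)}$ agree on $I_i^0$, which precedes $s_i$. Also $\bar e^{(i)}(I_i^2)\ge\bar e^{(i)}(I_i^0)-2\,\mathrm{osc}_{I_i}(e^{(i)})$. It follows that

$$
\varphi_i\ge\varphi_{i-1}-(1+2e^\varepsilon)d^{-1/2}-2\delta_n.
$$

Both $md^{-1/2}$ and $m\delta_n$ tend to zero. Hence $\varphi_i\ge1/2-o(1)$ as $m\to\infty$, uniformly over $i\le m$ and over the conditioning.

**Step 4: Proof of the first claim.** The actual stream agrees with $z^{(i-1)}$ before round $s_i$. By (10) with $b=1$, the guess for $x$ in that round is wrong with probability at least $0.4$ for large $m$.

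By Step 2, with probability at least $0.3$ the guess is wrong and $X_{s_i}=x$. The loss in that round is then at least $\Delta/2$. Summing over points and reservations, the expected loss in $(n,2n]$ is at least $0.15\,\Delta\,m\lfloor n/(20m)\rfloor=\Omega(n)$.

The reverse Fatou lemma gives $\mathbb E\,\mathcal L>0$. By Fubini's theorem, the predictor fails on some fixed target.

**Step 5: Proof of the second claim.** Fubini's theorem also gives a fixed realization $(x_t)$ under which the predictor is not universally consistent. This sequence has $o(T)$ distinct points by time $T$. It remains to construct a private predictor for this known sequence when $\mathcal Y$ is totally bounded.

Split the scheduled appearances of each point into consecutive groups of sizes $1,2,3,\ldots$. After group $k$, draw $v\in\mathcal Y_k$ with probability proportional to

$$
\exp\Big(\frac\varepsilon2\,\big|\{t\text{ in the group}:[y_t]_k=v\}\big|\Big).
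$$

In the rounds of that point's group $k+1$, publish the constant model $v$. In the first group, publish a fixed constant model.

The groups are fixed in advance, the observed instances are ignored, and each label enters one exponential mechanism. The predictor is therefore $\varepsilon$-DP under continual release.

On a stream labeled by $f$, the draw after group $k$ differs from $[f(x)]_k$ with probability at most $ke^{-\varepsilon k/2}$. Let $U_x$ be the total number of rounds of $x$ that use such a failed draw. The variables $U_x$ are independent, and

$$
\|U_x\|_2\le\sum_{k\ge1}(k+1)\sqrt{ke^{-\varepsilon k/2}}<\infty.
$$

By Kolmogorov's strong law, their sum over the first $D$ distinct points is almost surely $O(D)$. Failed draws thus affect $o(T)$ rounds.

For each fixed $k$, the first $k$ groups of all points also occupy $o(T)$ rounds. Every remaining round has loss at most $\rho_k$. Hence $\mathcal L\le\rho_k$ for all $k$, and $\mathcal L=0$ almost surely. ∎
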